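\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{framed}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}[thm]{Corollary}

\newcommand{\gA}{\mathcal{A}}
\newcommand{\gD}{\mathcal{D}}
\newcommand{\gH}{\mathcal{H}}
\newcommand{\gP}{\mathcal{P}}
\newcommand{\gX}{\mathcal{X}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\mix}{mix}
\DeclareMathOperator{\maj}{maj}
\DeclareMathOperator{\VC}{VCdim}

\title{Two Mistakes Suffice to Stall a Dynamic Benchmark}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dynamic benchmark trains each new model on a mixture of the initial data and the failures of earlier models. The main theorem of Shirali, Abebe, and Hardt says that if each model is only required to have error at most $\epsilon$, the majority vote of all the models can keep error $\epsilon^2/8$, whatever the weights and the number of rounds. We give a proof of a few lines. Every model errs on two points: a light point that stays fixed, and the heavy point to which the current training distribution gives the least mass. The argument proves the whole theorem, raises the bound to $\epsilon^2/4$, and lowers the required VC dimension from $8/\epsilon^2$ to $4/\epsilon$. Applied once per layer, it also gives a lower bound of order $\epsilon^{k+1}$ for hierarchical benchmarks of depth $k$ and any width. This exponent is tight.
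\end{abstract}

\section{Introduction}

Dynamic benchmarks ask annotators for examples on which current models fail, add these examples to the data, and train again \citep{nie,kiela}. One might expect such a loop to remove every weakness eventually, since an instance that is always misclassified is always eligible for collection.

\citet{sah} showed that this expectation is wrong even with ideal annotators and noiseless labels. In their model, each round yields a classifier with error at most $\epsilon$ on the current data. If the initial data are close to the target distribution, a majority vote after three rounds has error $O(\epsilon^2)$. Their main theorem (Theorem~3.5 of their paper) states that no number of further rounds, and no choice of weights, can guarantee an error below $\epsilon^2/8$.

The published proof builds a family of overlapping error sets, treats early and late rounds separately, and keeps account of the mixture weight that each set has accumulated. We show that all of this can be avoided.

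\subsection{Our contributions}

We work in the model of \citet{sah} and begin with their lower bound.

\begin{center}
{\bf Question 1:} \emph{How little does it take to keep one mistake alive forever?}
\end{center}

It takes one other mistake per round. Suppose a classifier errs on a light point and on a much heavier one. The annotators then report mostly the heavy point. If this happens in every round, no mixture of their reports gives the light point much mass, so the next classifier can afford to miss it again. It can also afford to miss some heavy point, because no distribution gives large mass to all of them. Section~\ref{sec:path} turns this into a complete proof that uses no lemmas. The same proof covers the version of the theorem for classes of constant VC dimension.

\citet{sah} also introduced hierarchical designs and showed that depth two and width three give worst-case error $\Theta(\epsilon^3)$. This leads to a second question.

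\begin{center}
{\bf Question 2:} \emph{Does the same argument reach deeper and wider hierarchies?}
\end{center}

It does, with $k+1$ mistakes at depth $k$. Section~\ref{sec:hier} gives this extension, on which the main proof does not depend.

\subsection{Related works}

The closest work is \citet{sah}, and we know of no other proof of their lower bound. Three ideas in our proof come from theirs: all classifiers share a mistake, the shared mistake is diluted by others, and the error budget is split into two halves. They also use a pigeonhole step, applied to accumulated mixture weights in the late rounds. Our changes are to dilute with a single heavy point and to apply the pigeonhole principle to the training distribution itself.

Unequal masses on a shattered set are a standard device in PAC lower bounds \citep{ehkv}. Error reduction by recursive majorities of three goes back to \citet{schapire}. For empirical and methodological discussions of adversarial data collection, see \citet{wallace} and \citet{bowman}. In a different model, \citet{jiang} shows that a learner meeting an error bound in every round can stall a self-play curriculum.

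\section{Problem formulation}
\label{sec:formulation}

Let $\gH$ be a class of binary classifiers on a domain $\gX$. Labels are given by a \emph{true classifier} $f\in\gH$. The \emph{error set} of a classifier $h$ and its \emph{risk} on a distribution $\gP$ over $\gX$ are
\[
E_h=\{x\in\gX : h(x)\neq f(x)\},\qquad R_\gP(h)=\gP(E_h).
\]
A benchmark starts from an \emph{initial distribution} $\gD_0$ and is judged by the risk of its output on an \emph{underlying distribution} $\gD$, where $\supp(\gD_0)\subseteq\supp(\gD)$. Following \citet{sah}, it may use four operations.
\begin{enumerate}[leftmargin=*]
\item Model building: an \emph{$\epsilon$-approximate risk minimizer} $\gA$ maps $\gP$ to some $h\in\gH$ whose risk is within $\epsilon$ of the best in $\gH$. As $f\in\gH$, this means $R_\gP(h)\le\epsilon$.
\item Data collection: annotators map $h$ to the conditional distribution $\gD|_{E_h}$.
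\item Model combination: $\maj(\cdot)$ is a weighted majority vote. Whatever the weights, it agrees with its inputs wherever they are unanimous.
\item Data combination: $\mix(\cdot)$ is a convex combination of distributions.
\end{enumerate}
A run of a benchmark is \emph{consistent} if each model building step returns a classifier with risk at most $\epsilon$ on that step's input. A lower bound exhibits a consistent run with large final risk. This is the meaning of the term in \citet{sah}: their proof verifies exactly these inequalities.

\paragraph{Notation.} Throughout, $0<\epsilon\le1$. We write $\gP(x)$ for the mass of the point $x$. A set is \emph{shattered} by $\gH$ if every labeling of it is realized in $\gH$, and $\VC(\gH)$ is the supremum of the sizes of shattered sets. If $\gD(E)=0$, then $\gD|_E$ may be any distribution; this case never arises in our lower bounds.

\section{Path dynamic benchmarks}
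\label{sec:path}

The basic design alternates between model building and data collection.

\begin{framed}
\noindent\emph{Path dynamic benchmark} \citep{sah}. For $t=0,1,\dots,L-1$:
\begin{enumerate}[leftmargin=*]
\item $h_t=\gA(\gD_t)$
\item $\overline{\gD}_t=\gD|_{E_{h_t}}$
\item $\gD_{t+1}=\mix(\gD_0,\overline{\gD}_0,\dots,\overline{\gD}_t)$
\end{enumerate}
\end{framed}

The mixture weights are arbitrary. We even allow them to depend on the classifiers seen so far. When $\gD_0=\gD$, three rounds with uniform weights give risk $O(\epsilon^2)$; this result of \citet{sah} is the case $k=1$ of Theorem~\ref{thm:upper} below. The main theorem says that longer paths guarantee nothing of smaller order.

\begin{thm}
\label{thm:main}
Let $m=\lceil 2/\epsilon\rceil$ and let $\VC(\gH)\ge 2m$. There is an underlying distribution $\gD$ with the following property. For every $f\in\gH$, every $\gD_0$ with $\supp(\gD_0)\subseteq\supp(\gD)$, every number of rounds $L\ge1$, and all mixture weights, the path dynamic benchmark has a consistent run $h_0,\dots,h_{L-1}\in\gH$ such that, for every weighting of the vote,
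\[
R_\gD\big(\maj(h_0,\dots,h_{L-1})\big)\ \ge\ \frac1{m^2}.
\]
\end{thm}

\begin{proof}
Take $2m$ shattered points. Call $m$ of them \emph{light} and the other $m$ \emph{heavy}. Let $\gD$ give mass $1/m^2$ to each light point and $(m-1)/m^2$ to each heavy point. These masses sum to one, and all distributions below are supported within these $2m$ points.

Among any $m$ points, a distribution gives some point mass at most $1/m$. So fix a light point $a$ with $\gD_0(a)\le1/m$. In round $t$, choose a heavy point $b_t$ with $\gD_t(b_t)\le1/m$, and let $h_t\in\gH$ disagree with $f$ at $a$ and $b_t$ and agree with it on the other $2m-2$ points.

Each $\overline{\gD}_s$ is $\gD$ conditioned on $\{a,b_s\}$, so $\overline{\gD}_s(a)=\frac{1}{1+(m-1)}=\frac1m$. Thus every component of the mixture $\gD_t$ gives $a$ mass at most $1/m$, and
\[
R_{\gD_t}(h_t)=\gD_t(a)+\gD_t(b_t)\le\frac1m+\frac1m\le\epsilon .
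\]
The run is therefore consistent. Every $h_t$ errs at $a$, so every weighted majority errs at $a$, and $\gD(a)=1/m^2$.
\end{proof}

Theorem~3.5 of \citet{sah} assumes $1/\epsilon\in\mathbb{N}$, $\VC(\gH)\ge8/\epsilon^2$, and $L\ge3$. It asserts the bound $\epsilon^2/8$ with the same quantifiers, except that $\gD$ may depend on $L$ and on the mixture weights. Under these assumptions $2m=4/\epsilon\le 8/\epsilon^2$ and $1/m^2=\epsilon^2/4$, so Theorem~\ref{thm:main} implies it.

Their theorem closes with a further claim, proved in their appendix: a similar bound holds for a particular class of VC dimension at most $4$. There $\gD$ is chosen after $f$, and $\gD_0$ must rank the points in the same order as $\gD$. We need only dimension $2$ and no condition on the ranking.

\begin{corollary}
\label{cor:constant}
Let $m=\lceil2/\epsilon\rceil$, and let $\gH$ consist of the indicators of subsets of $\mathbb{R}$ with at most two elements, so that $\VC(\gH)=2$. For every $f\in\gH$ there is a distribution $\gD$ such that the conclusion of Theorem~\ref{thm:main} holds for every $\gD_0$ with $\supp(\gD_0)\subseteq\supp(\gD)$, every $L\ge 1$, and all mixture weights.
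\end{corollary}

\begin{proof}
Shattering was used only to find $h_t$. Run the same proof on $2m$ points where $f=0$, with $h_t$ the indicator of $\{a,b_t\}$.
\end{proof}

The bad run comes from a single deterministic risk minimizer: once $a$, a tie-breaking rule, and one classifier per heavy point are fixed, $h_t$ is a function of $\gD_t$ alone. Also, a statement about all classes needs VC dimension of order $1/\epsilon$. Indeed, let $\gH$ contain all classifiers on a domain with fewer than $1/\epsilon$ points, and let $\gD_0$ be uniform on $\supp(\gD)$. Then one mistake on this support costs more than $\epsilon$, so $h_0$ is already perfect.

\subsection{Comparison with the original proof}

The proof of \citet{sah} puts the uniform distribution on $8/\epsilon^2$ points and has four main steps. It sorts the points by their $\gD_0$-mass and lays out $2/\epsilon$ error sets with a common core. It bounds the $\gD_0$-mass of these sets by an estimate on the sorted masses. It checks consistency for the first $2/\epsilon$ rounds, in which each set is used once. Finally, it defines an assignment rule that reuses the sets according to their accumulated mixture weights, and checks consistency again.

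In our proof, one heavy point replaces the part of an error set outside the core, so there is nothing to sort or lay out. Choosing that point by its mass under $\gD_t$ handles the initial distribution and all earlier rounds together. Every round is then treated alike, and the mixture weights never need to be named.

\section{Hierarchical dynamic benchmarks}
\label{sec:hier}

A hierarchical design uses a whole path, followed by a vote, as the model builder of another path.

\begin{framed}
\noindent\emph{Hierarchical dynamic benchmark of depth $k$ and width $w$} \citep{sah}. Put $\gA^{(0)}=\gA$. For $j\ge1$, the call $\gA^{(j)}(\gP)$ does the following.
\begin{enumerate}[leftmargin=*]
\item For $t=0,\dots,w-1$: set $\gP_t=\mix(\gP,\gD|_{E_{g_0}},\dots,\gD|_{E_{g_{t-1}}})$ and $g_t=\gA^{(j-1)}(\gP_t)$.
\item Return $\maj(g_0,\dots,g_{w-1})$.
\end{enumerate}
Here $\gP_0=\gP$. The output of the benchmark is $\gA^{(k)}(\gD_0)$.
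\end{framed}

Depth one is the path design. We first record an upper bound in terms of the $\gH\Delta\gH$-distance \citep{bendavid},
\[
\Delta=\sup_{h,h'\in\gH}\big|\gD_0(h\ne h')-\gD(h\neq h')\big|.
\]

\begin{thm}
\label{thm:upper}
Consider depth $k\ge1$ and width $3$, with unweighted votes and all mixture weights at least $\gamma>0$. The output $g$ of every consistent run satisfies $R_\gD(g)\le C\epsilon^k(\epsilon+\Delta)$, where $C$ depends only on $k$ and $\gamma$.
\end{thm}

The cases $k=1,2$ give Theorems~3.4 and~4.1 of \citet{sah}, and our proof only iterates their argument. The matching lower bound iterates the proof of Theorem~\ref{thm:main}, with $k+1$ sizes of points in place of two.

\begin{thm}
\label{thm:lower}
Let $k\ge1$, $m=\lceil(k+1)/\epsilon\rceil$, and $\VC(\gH)\ge(k+1)m$. There is an underlying distribution $\gD$ with the following property. For every $f\in\gH$, every $\gD_0$ with $\supp(\gD_0)\subseteq\supp(\gD)$, every width, and all mixture and voting weights, the benchmark of depth $k$ has a consistent run whose output $g$ satisfies $R_\gD(g)\ge m^{-(k+1)}$.
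\end{thm}

Both proofs are in Appendix~\ref{app:proofs}. For fixed depth and $\gD_0=\gD$, they show that each layer gains one factor of $\epsilon$, and that widths above three can improve only the constant. For depth two and width three, \citet[Theorem~4.2]{sah} state the lower bound $\epsilon^3/2$ when $1/\epsilon\in\mathbb{N}$ and $\VC(\gH)\ge2/\epsilon^3$. Theorem~\ref{thm:lower} does not recover that constant. It gives $\epsilon^3/27$, for every width and with VC dimension $9/\epsilon$.

\section{Discussion}

The proof locates the cause of the $\epsilon^2$ barrier. Conditioning on one model's errors preserves the ratios of masses inside its error set, so a light mistake stays light beside a heavy one. Mixing cannot help, because a mixture never gives a point more mass than the largest it has in a component. The benchmark therefore cannot act on the fact that one point has been missed in every round.

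Other operations can act on it. In our example, conditioning on the common errors of two classifiers with different heavy points would isolate $a$ at once. Boosting raises the weight of a repeatedly missed point multiplicatively \citep{freund}. Hierarchical designs condition on the errors of a vote, which in our construction strips away at most one size of point per layer. We leave open the optimal constants, including their dependence on the depth.

\appendix
\section{Additional proofs}
\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The calls form a ternary tree of depth $k$ whose leaves are calls to $\gA$. As a measure, the input of a child is at least $\gamma$ times the input of its parent. So if a call has input $\gP$, the output $h$ of any leaf in its subtree satisfies $\gP(E_h)\le\gamma^{-k}\epsilon$. Applying this at the root and using $h,f\in\gH$ gives
\begin{equation}
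\label{eq:leaf}
\gD(E_h)\le\gamma^{-k}\epsilon+\Delta\qquad\text{for every leaf output } h.
\end{equation}
Also, a call's output can err only where one of the at most $3^k$ leaves in its subtree errs. Hence a call with input $\gP$ and output $g'$ satisfies $\gP(E_{g'})\le(3/\gamma)^k\epsilon$.

Now let $g_0,g_1,g_2$ be the outputs of the children of a call. For $s<t$ we have $\gP_t\ge\gamma\,\gD|_{E_{g_s}}$, and therefore
\[
\gD(E_{g_s}\cap E_{g_t})\le\gamma^{-1}\gP_t(E_{g_t})\,\gD(E_{g_s})\le\gamma^{-1}(3/\gamma)^k\epsilon\;\gD(E_{g_s}).
\]
The vote errs only where two of its inputs do. Summing over the three pairs,
\[
R_\gD\big(\maj(g_0,g_1,g_2)\big)\le(3/\gamma)^{k+1}\epsilon\,\max_s R_\gD(g_s).
\]
Using this on each of the $k$ layers, and \eqref{eq:leaf} at the leaves, gives
\[
R_\gD(g)\le(3/\gamma)^{k(k+1)}\epsilon^k\big(\gamma^{-k}\epsilon+\Delta\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
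Split a shattered set $X$ of size $(k+1)m$ into sets $X_0,\dots,X_k$ of size $m$, and put $u=m^{-(k+1)}$. Let $\gD$ give mass $u$ to each point of $X_0$, and mass $(m^i-m^{i-1})u$ to each point of $X_i$ for $i\ge1$. For any points $x_j\in X_j$, the masses telescope:
\begin{equation}
\label{eq:chain}
\gD(\{x_0,\dots,x_i\})=m^iu .
\end{equation}
In particular, the total mass is $m\cdot m^ku=1$. We prove the following for $i=k,k-1,\dots,0$.

\medskip
\noindent\emph{Claim.} Let $x_j\in X_j$ for $j<i$, and let $\gP$ be a distribution on $X$ with $\gP(\{x_0,\dots,x_{i-1}\})\le i/m$. Then there are a point $x_i\in X_i$ and a consistent run of $\gA^{(k-i)}(\gP)$ whose output errs on all of $x_0,\dots,x_i$.
\medskip

Choose $x_i\in X_i$ with $\gP(x_i)\le1/m$ and put $S=\{x_0,\dots,x_i\}$, so that $\gP(S)\le(i+1)/m$. If $i=k$, return a classifier in $\gH$ whose errors in $X$ are exactly $S$. Its risk is at most $(k+1)/m\le\epsilon$.

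If $i<k$, we produce $g_0,\dots,g_{w-1}$ in turn so that each errs on all of $S$ and on some point of $X_{i+1}$. Suppose this has been done for all $s<t$. By \eqref{eq:chain}, $\gD(E_{g_s})\ge m\,\gD(S)$, so $\gD|_{E_{g_s}}(S)\le1/m$. Thus every component of the mixture $\gP_t$ gives $S$ mass at most $(i+1)/m$, and so does $\gP_t$. The claim for $i+1$, applied to $\gP_t$, supplies $g_t$. All the $g_t$ err on $S$, so their vote does too. This proves the claim.

For $i=0$, the hypothesis of the claim holds for every distribution on $X$. Taking $\gP=\gD_0$ gives a consistent run whose output errs at a point of $X_0$, and hence has risk at least $u$.
\end{proof}

\end{document}
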